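# The optimal order of the idle fraction in parallel discrete event simulations of Poisson lattice systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $L\ge 2^d$ processing elements (PEs) that simulate a periodic $d$-dimensional lattice with $N$ sites per PE. Sites interact with their nearest neighbors and are updated at independent unit-rate Poisson times. Each update costs one step, and each site stays on one PE. We prove that the least possible idle fraction is of order $N^{-1-1/d}$, uniformly in $L$. The lower bound holds for every mapping of sites to PEs and every schedule that respects the dependences between updates, even one that knows all time stamps in advance. On cubic blocks this order is attained by a local conservative rule: each PE executes its earliest safe event. The rule attains it even when messages take $\kappa N$ steps, for fixed $\kappa<1$ on a ring and $\kappa<1/(2ed)$ for $d\ge2$. On a ring, its speed-up at latency $\ell$ is asymptotic to $L\min\{1,N/\ell\}$ for large $N$. By contrast, the generic conservative algorithm has idle fraction of order $N^{-1/(2d)}$ at zero latency.

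## I. INTRODUCTION

Many stochastic lattice models, such as the kinetic Ising model, evolve by local updates at random times. A parallel discrete event simulation (PDES) distributes the sites among PEs and must reproduce this evolution without a global clock [1]. In a conservative PDES, a PE waits until its update is known to be safe [2]. In an optimistic PDES, it proceeds and later undoes its mistakes [3]. Either way some capacity is lost. The basic measure of performance is the utilization $u$, the fraction of capacity spent on useful updates.

Korniss *et al.* [4] related the utilization to the growth of a surface, the simulated time horizon (STH). For a ring of $L$ PEs with one site each, Kolakowska, Novotny and Rikvold [5] derived approximate update statistics from the microscopic structure of this surface. They left open the case of $N\ge2$ sites per PE, and with it the problem of an upper bound for the speed-up of an ideal system. They also noted the lack of a general comparison between conservative and optimistic algorithms.

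For the generic conservative algorithm on a ring, Kolakowska and Novotny [6] later found the exact value $u=1-1/\sqrt{2N}$ for two PEs and an approximate formula for more PEs. The loss remains substantial for large blocks in two dimensions: a utilization of 82% was measured on 400 PEs with $128^2$ sites each [7]. Analyses of window protocols show that heavy loads favor conservative methods [8,9], and there are protocol-independent bounds based on mean event rates [10]. To our knowledge, it has not been determined how much of the loss is forced by causality itself.

We answer this question, up to constant factors, for Poisson updates of unit cost and fixed mappings. The results hold uniformly in $L$. For instantaneous communication they are as follows.

| Algorithm | Idle fraction $1-u$ | On a ring |
|---|---|---|
| Generic conservative rule | $\asymp N^{-1/(2d)}$ | $\asymp N^{-1/2}$ |
| Any schedule in time-stamp order on each block | $\gtrsim N^{-(1+1/d)/3}$ | $\gtrsim N^{-2/3}$ |
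| Any schedule, any fixed mapping | $\gtrsim N^{-1-1/d}$ | $\gtrsim N^{-2}$ |
| Earliest-ready conservative rule | $\asymp N^{-1-1/d}$ | $\asymp N^{-2}$ |

The last line remains true for latencies up to a fixed multiple of $N$.

The earliest-ready rule is built from familiar parts. It runs Lubachevsky's one-site algorithm [2] with many sites on each PE and gives priority to the smallest time stamp. Using spare parallelism to hide delays is a standard idea [11], and out-of-order execution also underlies lookback protocols [12]. Our contribution is the analysis and the matching bound for all schedules.

Section II defines the model. Section III derives the utilization of the earliest-ready rule from the structure of its STH. Section IV gives the bounds for other algorithms, and Sec. V discusses their scope. Three derivations are given in the appendices.

## II. MODEL OF UPDATE EVENTS AND SCHEDULES

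Let $d\ge1$ and $m,n\ge2$. The lattice is the torus $(\mathbb Z/mn\mathbb Z)^d$, with graph distance $|x-y|$. It consists of $L$ cubic blocks $\Lambda_k$ of side $n$. We write

$$
L=m^d,\qquad N=n^d,\qquad b=nN=N^{1+1/d}.
$$

Each site carries an independent unit-rate Poisson process of time stamps. A site together with one of its stamps is an *event*. An event *depends* on all earlier events at its own site and at neighboring sites.

A *mapping* assigns each site permanently to one of the $L$ PEs. The *block mapping* assigns $\Lambda_k$ to the $k$th PE. A *schedule* with latency $\ell\in\{0,1,\dots\}$ assigns a wall-clock step $t\ge0$ to every event, subject to two conditions.

1. Each PE executes at most one event per step.
2. An event is executed later than every event on which it depends, and at least $\ell+1$ steps later if the two lie on different PEs.

The ideal system of Ref. [5] has $\ell=0$. A schedule may depend on all stamps, past and future.

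Let $T(\sigma)$ be the number of steps after which all events with stamps up to $\sigma$ have been executed. The utilization and the speed-up are

$$
u=\lim_{\sigma\to\infty}\frac{N\sigma}{T(\sigma)},\qquad s=Lu. \tag{1}
$$

Lower bounds on $u$ refer to the lower limit, and upper bounds to the upper limit. All of them hold almost surely. Angular brackets denote expectations. Positive constants $c,C$ may change from line to line and never depend on $L$ or $N$.

We consider two conservative rules, both with the block mapping.

Under the *generic rule* [2,5], each PE executes its events in time-stamp order. An event on a face of a block also waits until all earlier events of the block across that face are at least $\ell+1$ steps in the past.

For the *earliest-ready rule*, let $\tau_x(t)$ be the first stamp at $x$ that has not been executed before step $t$. These numbers form the STH. We set $\tau_x(t)=\tau_x(0)$ for $t<0$. A site $x\in\Lambda_k$ is *ready* at step $t$ if, for every neighbor $y$,

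$$
\tau_x(t)<\begin{cases}\tau_y(t), & y\in\Lambda_k,\\ \tau_y(t-\ell), & y\notin\Lambda_k.\end{cases} \tag{2}
$$

A neighbor that violates Eq. (2) *blocks* $x$. Each PE updates its ready site with the smallest stamp, and idles if it has no ready site. The only messages needed are the new state and the next stamp of an updated border site.

## III. UTILIZATION UNDER THE EARLIEST-READY RULE

### A. Theoretical utilization

Put $\rho_1=1$, and $\rho_d=1/(2ed)$ for $d\ge2$.

**Theorem 1.** *The earliest-ready rule has the following properties.*

*(a) For every $\kappa<\rho_d$ there is $C=C(d,\kappa)$ such that, whenever $\ell\le\kappa N$,*

$$
u\ge1-CN^{-1-1/d}. \tag{3}
$$

*(b) As $N\to\infty$, uniformly in $L$ and $\ell\ge1$,*

$$
u\ge(1-o(1))\min\{1,\rho_dN/\ell\}. \tag{4}
$$

The exponent has a simple origin. A PE whose border is stalled can still raise a tent of height of order $n$ over its block, and this tent holds of order $b$ events. The loads of neighboring PEs differ by a random walk. A random walk confined to a range $b$ spends a fraction of order $1/b$ of its time at the ends.

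The proof must show that the rule really makes use of this reserve, and that rare delays do not accumulate as $L$ grows.

### B. Microscopic structure of the time horizon

A *chain* from $(y_0,\sigma_0)$ is a sequence of events $(y_i,\sigma_i)$, $1\le i\le r$, in which $y_i$ is a neighbor of $y_{i-1}$ and $\sigma_i>\sigma_{i-1}$. Its length is $r\ge0$ and its duration is $\sigma_r-\sigma_0$. A *crossing* is a move between different blocks.

**Lemma 1.** *Let $0<\rho<\rho_d$. There are $\gamma\in(0,1)$ and $a,C>0$, depending only on $d$ and $\rho$, for which the following holds for all large $n$. Given $(y,\sigma)$, let $D\ge0$ be the least number such that*

*(i) every chain from $(y,\sigma)$ of length $r$ with $\chi$ crossings has duration at least $\rho\chi+\gamma r-D$;*

*(ii) every site $x$ is reached by a chain from $(y,\sigma)$ of duration at most $2|x-y|+D$.*

*Then $\langle e^{aD}\rangle\le C$.*

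The proof is in Appendix A. Let $D_y(t)$ be the value of $D$ at $(y,\tau_y(t))$.

Priority by time stamp makes $D_y(t)$ independent of $\tau_y(t)$. To see this, fix $\sigma$ and replace all STH values above $\sigma$ by $\infty$. These truncated values determine which events with stamps up to $\sigma$ are executed. By induction on $t$, they depend only on the stamps up to $\sigma$. Hence $\tau_y(t)$ is a stopping time in virtual time. The strong Markov property gives the independence, and shows that $D_y(t)$ obeys Lemma 1.

Fix a constant $K$ with $e^{\gamma K/2}\ge4$. Throughout this section, $n$ is large compared with the fixed constants. Put

$$
\lambda=K/n,\qquad h=\lambda/N=K/b,\qquad f_x(t)=e^{-\lambda\tau_x(t)}.
$$

We describe the $k$th block by four numbers:

- $\alpha_k$, the geometric mean of $f_x$ over the block;
- $\psi_k$, the arithmetic mean;
- $g_k$, the value of $f$ at the site updated in this step, or $0$ if the PE idles;
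- the error term $R_k=\sum_{y\in\Lambda_k}f_ye^{\lambda D_y}\mathbf 1\{\lambda D_y>1\}$.

For $t<0$ we set $g_k(t)=1$. Independence, Lemma 1 and the Cauchy–Schwarz inequality give

$$
\langle R_k^p\rangle\le CN^3e^{-an/K}\langle\psi_k^p\rangle\le h^2\langle\psi_k^p\rangle,\qquad p=1,2. \tag{5}
$$

To account for latency, choose $\beta\in(0,1)$ with

$$
(1-\beta)^\ell\ge e^{-\lambda\rho}, \tag{6}
$$

and define the running average of any sequence $F$ by

$$
\bar F(t)=\sum_{j\ge1}\beta(1-\beta)^{j-1}F(t-j).
$$

Let $|k-j|$ be the maximum-norm distance on the torus of blocks. Define matrices $P_{kj}=4^{-|k-j|}$ and $Q_{kj}=2^{-|k-j|}$. Their row sums and Euclidean operator norms are at most $q=\sum_{j\in\mathbb Z^d}2^{-|j|}$. Entrywise, $P\le Q$ and $QP\le qQ$. Finally, put

$$
\delta=\frac{\gamma}{128d^2},\qquad M=6e^{4d\delta K},\qquad \mu=\frac{48d}{\gamma K}.
$$

**Lemma 2.** *At every step $t\ge0$, componentwise,*

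$$
\psi\le g+\mu P(\bar g+\bar R), \tag{7}
$$

$$
\psi\le(1-\delta)g+M\alpha+R+\mu P(\bar g+\bar R), \tag{8}
$$

$$
g\le e^{2dK+1}\alpha+R. \tag{9}
$$

*If the $k$th PE idles, then*

$$
\alpha_k\le12e^{-8d\delta K}[P(\bar g+\bar R)]_k. \tag{10}
$$

*Proof.* For $x\in\Lambda_k$, let $\partial(x)$ be the distance from $x$ to the complement of $\Lambda_k$. We first show that

$$
f_x\le\max\Big\{g_k,\ 12e^{-\lambda\gamma\partial(x)/2}[P(\bar g+\bar R)]_k\Big\}. \tag{11}
$$

We trace the cause of a delay backward, as in Graham's analysis of list scheduling [13]. Start at $(x,t)$ and move repeatedly to a blocking neighbor. The stamp decreases at each move. If we reach a ready site without leaving $\Lambda_k$, then $f_x\le g_k$.

Otherwise we leave the block and arrive at some $(y,t-\ell)$. Go on to $(y,t-\ell-1)$, and then continue forever as follows. At $(y,t')$, if $t'<0$ or $y$ is ready, mark this point and move to $(y,t'-1)$. If not, move to a blocking neighbor, lowering the step by $\ell$ when the move is a crossing.

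There are infinitely many marks, because stamps decrease strictly at every change of site. The $i$th mark has the form $(y_i,t-j_i)$ with $j_i=i+\ell\chi_i$, where $\chi_i$ counts the crossings so far. Let $k_i$ be its block. At this mark, $f_{y_i}\le g_{k_i}$.

Read in reverse, the changes of site give a chain from the marked event to $(x,\tau_x(t))$. This chain has $\chi_i$ crossings, and its length $r_i$ is at least $\max\{\partial(x),n(|k-k_i|-1)\}$. Property (i) and Eq. (6) give

$$
\begin{aligned}
f_x(t)&\le e^{-\lambda\gamma r_i-\lambda\rho\chi_i}\,[e\,g_{k_i}+R_{k_i}](t-j_i)\\
&\le12e^{-\lambda\gamma\partial(x)/2}\,4^{-|k-k_i|}(1-\beta)^{j_i-i}\,[g_{k_i}+R_{k_i}](t-j_i).
\end{aligned}
$$

Average over $i$ with weights $\beta(1-\beta)^{i-1}$. Since the $j_i$ are distinct, Eq. (11) follows.

At most $2dN/n$ sites of a block share a value of $\partial$. The block average of $e^{-\lambda\gamma\partial/2}$ is therefore at most $4d/(\gamma K)$, and the block average of $\partial$ is at least $n/(8d)$. When $g_k=0$, the geometric mean of Eq. (11) gives Eq. (10). In all cases, its arithmetic mean gives

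$$
\psi_k\le\frac1N\sum_{x\in\Lambda_k}\min\{f_x,g_k\}+\mu[P(\bar g+\bar R)]_k, \tag{12}
$$

which implies Eq. (7).

Equations (8) and (9) now follow at once if $g_k\le R_k$. Otherwise the PE updates a site $y$ with $\lambda D_y\le1$. No event on a chain from this pending event has been executed. Property (ii) thus gives $f_x\ge e^{-2dK-1}g_k$ throughout the block, which proves Eq. (9).

If the first term on the right of Eq. (12) is at most $(1-\delta)g_k$, then Eq. (8) holds. If it is larger, fewer than $2\delta N$ sites have $f_x<g_k/2$. In that case

$$
\alpha_k\ge\tfrac12e^{-2\delta(2dK+1)}g_k\ge g_k/M,
$$

and Eq. (8) holds again. ∎

### C. Computation of averages

We now prove Theorem 1(a). Bounded $n$ is covered by enlarging $C$. Choose $\rho<\rho_d$ and $\vartheta\in(0,1)$ with $\kappa<\vartheta\rho$, and take $\beta=h/\vartheta$. Then Eq. (6) holds for large $n$. Define

$$
1+\omega=\min\Big\{\frac{1-\delta/2}{1-\delta},\frac2{1+\vartheta}\Big\},\qquad \nu=\frac{48e^{-8d\delta K}}{\delta\vartheta}.
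$$

The number $\omega\in(0,1]$ does not depend on $K$, whereas $\mu$ and $M\nu$ tend to zero as $K\to\infty$. Fix $K$ so large that

$$
q\mu\le\delta(1-\vartheta)/8,\qquad 32qM\nu\le\omega. \tag{13}
$$

Our Lyapunov function is $V=\|X^+\|^2+\|Y^+\|^2$, where $\|\cdot\|$ is the Euclidean norm, $+$ denotes the positive part, and

$$
X=\alpha-\frac{Q\alpha}{2q},\qquad Y=v-\frac{4M}{\omega}Q\alpha,\qquad v=Q\Big(\psi+\frac{\delta\vartheta}4\bar g\Big).
$$

Here $X$ detects a block that lags behind its surroundings, and $Y$ detects a deep valley in the STH. We will show that any loss in the decay of $X$ caused by idling is paid for by extra decay of $Y$.

Since $\alpha\le X^++Q\alpha/(2q)$, we have $\|\alpha\|\le2\|X^+\|$. The definition of $Y$ then gives

$$
\|\alpha\|^2+\|\psi\|^2+\|\bar g\|^2\le CV. \tag{14}
$$

Let $\Delta$ denote the change in one step, and let $\langle\cdot\rangle_t$ be the expectation given the STH up to step $t$. Given this history, a working PE adds a unit exponential variable $\eta_k$ to one stamp. This multiplies $\alpha_k$ by $e^{-h\eta_k}$ and lowers $\psi_k$ by $g_k(1-e^{-\lambda\eta_k})/N$. With $\iota_k$ the indicator of idling,

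$$
\langle\Delta\alpha_k\rangle_t=-\frac{h(1-\iota_k)}{1+h}\alpha_k,\qquad
\langle\Delta\psi\rangle_t=-\frac h{1+\lambda}g,\qquad
\Delta\bar g=\beta(g-\bar g). \tag{15}
$$

The same expressions, together with Eqs. (9) and (14), bound the fluctuations:

$$
\langle\|\Delta X\|^2+\|\Delta Y\|^2\rangle_t\le Ch^2(\|\alpha\|^2+\|g\|^2+\|\bar g\|^2)\le Ch^2(V+\|R\|^2). \tag{16}
$$

Equation (15) gives the drift of $X$,

$$
\langle\Delta X_k\rangle_t\le-hX_k+h^2\alpha_k+h\iota_k\alpha_k. \tag{17}
$$

Write $\mathcal R=Q(R+\bar R)$. Equations (8) and (13) imply

$$
v\le(1-\delta)Qg+\frac{\delta(1+\vartheta)}8Q\bar g+MQ\alpha+\mathcal R.
$$

For $\lambda\le\delta/4$, Eq. (15) therefore yields

$$
\langle\Delta v\rangle_t\le-hQ\Big[\Big(1-\frac\delta2\Big)g+\frac\delta4\bar g\Big]\le-h(1+\omega)(v-MQ\alpha-\mathcal R).
$$

Hence $\langle\Delta Y\rangle_t\le-hY-h\omega v+2hMQ\alpha+2h\mathcal R$. Where $Y_k>0$ we have $2M(Q\alpha)_k<\omega v_k/2$, so that

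$$
\langle\Delta Y_k\rangle_t\le-hY_k-\frac{h\omega}2v_k+2h\mathcal R_k. \tag{18}
$$

The compensation between Eqs. (17) and (18) is expressed by

$$
\iota_kX_k^+\alpha_k\le\frac\omega2Y_k^+v_k+\mathcal R_k^2. \tag{19}
$$

To verify this, assume that the PE idles and that $X_k>0$. The left side is at most $\alpha_k^2$, and Eq. (10) gives $\alpha_k\le\nu(v_k+\mathcal R_k)$. If $\mathcal R_k\ge v_k$, then $\alpha_k\le\mathcal R_k$ and we are done. Otherwise $(Q\alpha)_k<2q\alpha_k\le4q\nu v_k$. Equation (13) then gives $Y_k\ge v_k/2$ and $\alpha_k^2\le4\nu^2v_k^2\le\omega v_k^2/4$, which proves Eq. (19).

Apply the inequality $((x+y)^+)^2\le(x^+)^2+2x^+y+y^2$ to each term of $V$. Equations (16)–(19), with $4hY_k^+\mathcal R_k\le4h^2(Y_k^+)^2+\mathcal R_k^2$, give

$$
\langle V(t+1)\rangle_t\le(1-2h+Ch^2)V(t)+C(\|R\|^2+\|\bar R\|^2).
$$

Let $w(t)=\langle V(t)\rangle^{1/2}$, with $w(t)=w(0)$ for $t<0$. By Eqs. (5) and (14) and Minkowski's inequality,

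$$
w(t+1)^2\le(1-2h+Ch^2)w(t)^2+Ch^2\bar w(t)^2. \tag{20}
$$

For $1-h\le z\le1$, the running average of $z^t$ is $\beta z^t/(z-1+\beta)\le z^t/(1-\vartheta)$. Induction in Eq. (20) thus gives $w(t)\le w(0)z^t$, where $z^2=1-2h+C'h^2$ and $C'$ is a sufficiently large constant.

It follows that $\langle e^{-2\lambda\min_x\tau_x(t)}\rangle$ is at most a $t$-independent multiple of $z^{2t}$. Markov's inequality and the Borel–Cantelli lemma give

$$
\liminf_{t\to\infty}\frac{N\min_x\tau_x(t)}t\ge\frac{-\ln z}{h}\ge1-\frac{C'K}{2b}. \tag{21}
$$

All events below $\min_x\tau_x(t)$ have been executed before step $t$, so Eq. (3) follows. ∎

### D. Long latencies

For Theorem 1(b), fix $\rho<\rho_d$ and a small $\varepsilon>0$. Choose $K$ so that $q\mu\le\varepsilon^2$. Take $\beta=\min\{h,1-e^{-\lambda\rho/\ell}\}$, which satisfies Eq. (6). By Eq. (7),

$$
\Phi:=\sum_k(\psi_k+\varepsilon\bar g_k)\le(1+\varepsilon)\sum_k(g_k+\varepsilon\bar g_k)+\sum_k\bar R_k.
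$$

For $\lambda\le\varepsilon$, Eq. (15) gives

$$
\langle\Delta\Phi\rangle_t\le-(1-2\varepsilon)\beta\sum_k(g_k+\varepsilon\bar g_k)\le-(1-3\varepsilon)\beta\Phi+\beta\sum_k\bar R_k.
$$

Put $z=1-(1-4\varepsilon)\beta$. The running average of $z^t$ is $z^t/(4\varepsilon)$. Once $h\le2\varepsilon$, Eq. (5) and induction give $\langle\Phi(t)\rangle\le\langle\Phi(0)\rangle z^t$. As in Eq. (21),

$$
u\ge(1-4\varepsilon)\beta/h\ge(1-4\varepsilon)(1-\lambda)\min\{1,\rho N/\ell\}.
$$

Since $\varepsilon$ and $\rho$ were arbitrary, Eq. (4) follows. ∎

## IV. PERFORMANCE OF OTHER ALGORITHMS

The order in Eq. (3) cannot be improved by rearranging the sites or by knowing the future.

**Theorem 2.** *There is $c=c(d)>0$ such that every mapping and every schedule satisfy*

$$
u\le1-cN^{-1-1/d}. \tag{22}
$$

The proof, in Appendix B, counts coarse configuration classes of the STH. There are too few classes to cancel the load fluctuations of all the PEs.

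Latency imposes a second bound. Any mapping that uses at least two PEs separates some pair of neighboring sites. The chain that alternates between them gains one event per unit of virtual time, and each event costs at least $\ell+1$ steps. Hence $u\le N/(\ell+1)$. Together with Theorem 1(b), this gives a closed asymptotic formula for the earliest-ready rule on a ring:

$$
s=(1+o(1))\,L\min\{1,N/\ell\},\qquad N\to\infty. \tag{23}
$$

In particular, the threshold $\rho_1=1$ in Theorem 1(a) is sharp.

With the block mapping, the optimal order can be reached only by giving up time-stamp order within a PE.

**Theorem 3.** *For the block mapping, with constants depending only on $d$:*

*(a) Every schedule in which each PE executes its events in time-stamp order has $1-u\ge cN^{-(1+1/d)/3}$.*

*(b) For $\ell=0$, the generic rule has $\frac12N^{-1/(2d)}\le1-u\le CN^{-1/(2d)}$. For every $\ell$, it has $u\le n/(n+\ell+1)$.*

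The proof is in Appendix C.

As an illustration, consider a ring of $\mathcal N=NL$ sites. On an ideal system, the mean number $L-s$ of idle PEs tends to zero under the generic rule exactly when $L\ll\mathcal N^{1/3}$. Under the earliest-ready rule it does so exactly when $L\ll\mathcal N^{2/3}$, and no schedule extends this range. At latency $N/2$, the generic rule loses at least a third of the machine, while the earliest-ready rule still loses only $O(N^{-2})$.

## V. DISCUSSION

Theorems 1 and 2 compare conservative and optimistic algorithms within one model. Consider an optimistic algorithm in which the final execution of an event follows those of the events on which it depends. Its committed executions form a schedule, so Eq. (22) applies even if rollbacks cost nothing. Optimism can then reduce the lost capacity by at most a constant factor, in the latency range of Theorem 1(a). If the final executions on each block are in time-stamp order, Theorem 3(a) shows that the loss is larger than that of the earliest-ready rule by a power of $N$.

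The model excludes migration of sites and duplication of updates. It also excludes shortcuts that use the content of an update, such as guessing that a spin has not changed. Such shortcuts can beat bounds based on dependences [14]. We do not charge for selecting the earliest ready site or for handling messages.

The constant in Eq. (3) is large, so the result is a scaling law and gives no useful numerical estimate for small blocks. The leading coefficient of the optimal idle fraction remains open, as does the sharp latency threshold for $d\ge2$.

## VI. SUMMARY

For nearest-neighbor Poisson updates of unit cost on a torus, with sites fixed on their PEs, the optimal speed-up of an ideal system is $L[1-\Theta(N^{-1-1/d})]$, uniformly in $L$. A local conservative rule attains this order. On a ring it does so for every latency up to $\kappa N$ with fixed $\kappa<1$.

## APPENDIX A: DURATIONS OF CHAINS

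We prove Lemma 1 by the standard first-moment count of paths. The fastest chain along a prescribed path of length $r$ always takes the next available event. Its duration $\Gamma_r$ is a sum of $r$ independent unit exponential variables.

We have $\Pr(\Gamma_r>2r+z)\le(2/e)^re^{-z/2}$. Summing over one shortest path to each site shows that the constant needed in (ii) has an exponential tail.

Put $\rho_0=1/(2ed)$. The exponential Markov inequality with parameter $1/\rho_0$ gives

$$
(2d)^r\Pr(\Gamma_r<\rho_0r-z)\le(1+\rho_0)^{-r}e^{-z/\rho_0}.
$$

Summing over $r$, all chains have duration at least $\rho_0r-D'$, where $D'$ has an exponential tail. For $d\ge2$ this proves (i) with $\gamma=\rho_0-\rho$, since $\chi\le r$.

For $d=1$, choose $\rho<\rho'<1$. A chain that has entered a block leaves through the same end or through the other end. Deleting loops leaves a prescribed path of length $1$ or $n$, respectively. The probability that some chain with $\chi\ge1$ crossings has duration below $\rho'\chi-z$ is therefore at most

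$$
2e^{\theta(\rho'-z)}\Big\{e^{\theta\rho'}\big[(1+\theta)^{-1}+(1+\theta)^{-n}\big]\Big\}^{\chi-1},\qquad\theta>0.
$$

For a small fixed $\theta$ and all large $n$, the expression in braces is bounded by a constant below $1$. Thus all durations are also at least $\rho'\chi-D''$, where $D''$ has an exponential tail. Combining the two lower bounds with weights $1-\rho/\rho'$ and $\rho/\rho'$ proves (i) with $\gamma=(1-\rho/\rho')\rho_0$. ∎

## APPENDIX B: DERIVATION OF EQ. (22)

We may take $\ell=0$. If some PE has more than $N$ sites, then $u\le N/(N+1)$. We may therefore assume that each PE has exactly $N$ sites. These sites need not form a block; the blocks $\Lambda_j$ serve here only to coarse-grain the STH.

Let $T^*(\sigma)$ be the least number of steps needed for the events with stamps up to $\sigma$. Schedules for consecutive time intervals can be concatenated, so these optimal times form an integrable, ergodic, subadditive process. By Kingman's theorem [15], $T^*(\sigma)/\sigma$ converges almost surely to $\lim\langle T^*(\sigma)\rangle/\sigma$. It suffices to bound this limit from below.

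*Coarse horizons.* Let $I$ be a set of events with stamps up to $\sigma$ that is closed under dependence. Let $\tau_x$ be the first stamp at $x$ outside $I$, and define

$$
\theta_j(I)=\Big\lfloor n^{-1}\min\{\sigma,\min_{x\in\Lambda_j}\tau_x\}\Big\rfloor .
$$

Each coordinate has $J=\lfloor\sigma/n\rfloor+1$ possible values. The set $I$ contains the set $U_\theta$ of events in $\bigcup_j\Lambda_j\times[0,n\theta_j)$.

For $x\in\Lambda_j$, and $y$ in $\Lambda_j$ or in a block sharing a face with it, fix a path from $x$ to $y$ of length at most $2dn$ within these blocks. Let $Z(j,i)$ be the least positive integer $z$ such that the fastest chains along all these paths, started at time $n(i+1)$, finish by time $n(i+z)$. Put

$$
\xi(j,i)=Z(j,i)+b^{-1}\#\{\text{events in }\Lambda_j\times[ni,n(i+Z(j,i)))\},
$$

and $\Sigma(\theta)=\sum_j\xi(j,\theta_j)$. Note that $\Sigma\ge L$.

Take $\theta=\theta(I)$ and $Z=Z(j,\theta_j)$. If $\min_{\Lambda_j}\tau_x\le\sigma$, the above chains from the minimizing site lie outside $I$. Hence the events of $I$ in $\Lambda_j$ lie below $n(\theta_j+Z)$, and adjacent blocks have $\theta_{j'}\le\theta_j+Z$. If the minimum exceeds $\sigma$, both conclusions are immediate.

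Fix a path through adjacent blocks that visits each block once. Let $\operatorname{var}\theta$ be the sum of the absolute differences of $\theta$ along it. We have shown that

$$
|I\setminus U_\theta|\le b\Sigma(\theta),\qquad \operatorname{var}\theta\le2\Sigma(\theta). \tag{B1}
$$

For positive integers $z$, the exponential Markov inequality gives

$$
\Pr(\xi>4z)\le(2d+1)N^22^{2dn}e^{-n(z-1)/2}+e^{-bz}.
$$

Thus $\xi$ has an exponential tail, uniformly in $n$. It depends only on one block and its neighbors. Color the blocks with at most $(2d+1)^2$ colors so that blocks of one color have disjoint neighborhoods. Hölder's inequality then gives $a=a(d)>0$ such that, for every deterministic $\theta$,

$$
\langle e^{a\Sigma(\theta)}\rangle\le C^L. \tag{B2}
$$

*Irregular horizons are rare.* List the events of an optimal schedule in order of execution, breaking ties in any fixed way. Let $I_i$ consist of the first $ibL$ events, for $0\le i\le G$ with $G$ maximal. Then $\langle G\rangle\ge\sigma/n-1$. By Eq. (B1), at most $1+\Sigma(\theta)/L\le2\Sigma(\theta)/L$ indices $i$ share a coarse horizon $\theta$.

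Call $i$ *irregular* if $\Sigma(\theta(I_i))>BL$. By Eqs. (B1) and (B2), the mean number of irregular indices is at most

$$
\begin{aligned}
\sum_\theta\Big\langle\frac{2\Sigma}L\mathbf 1\{\Sigma>BL,\ 2\Sigma\ge\operatorname{var}\theta\}\Big\rangle
&\le Ce^{-aBL/4}\sum_\theta e^{-a\operatorname{var}\theta/8}\langle e^{a\Sigma}\rangle\\
&\le J(Ce^{-aB/4})^L.
\end{aligned}
$$

Fix $B=B(d)\ge1$ so that this is at most $J/10$.

*Balanced windows are rare.* Let $A$ be a large integer, and put $S=Ab^2$. A *window* is a set $I_{i+Ab}\setminus I_i$. Let $W_k$ be the number of its events on the $k$th PE, so that $\sum_kW_k=SL$. Call the window *balanced* if $\max_kW_k\le S+b$. In that case $\sum_k|W_k-S|\le2bL$.

Suppose that a balanced window has regular ends, with coarse horizons $\theta\le\theta'$. Let $\Pi_k$ count the events of the $k$th PE in $U_{\theta'}\setminus U_\theta$. By Eq. (B1),

$$
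\sum_k|\Pi_k-S|\le4BbL. \tag{B3}
$$

For deterministic $\theta,\theta'$, the $\Pi_k$ are independent Poisson variables, with means that we denote by $m_k$. The probability of Eq. (B3) is therefore at most $e^{4BL}\prod_kF(m_k)$, where

$$
F(x)=\sum_{r\ge0}e^{-|r-S|/b}\,\frac{e^{-x}x^r}{r!}.
$$

As a function of $x\ge0$, $e^{-x}x^r/r!$ is unimodal, has integral $1$, and is at most $(r+1)^{-1/2}$. Splitting the sums at $r=S/2$ gives

$$
F(x)\le\frac C{\sqrt A},\qquad
\sum_{l\ge0}F(x+lb)\le\sum_{r\ge0}e^{-|r-S|/b}\Big(\frac1b+\frac1{\sqrt{r+1}}\Big)\le C. \tag{B4}
$$

Up to an additive constant, there are at most $C^L$ integer vectors with $\operatorname{var}\theta\le2BL$. Thus there are at most $JC^L$ choices of $\theta$, and at most $C^L$ classes of $\theta'$. Adding $1$ to every coordinate of $\theta'$ increases each $m_k$ by $nN=b$.

Within each class, use the second bound of Eq. (B4) for one PE and the first bound for the other $L-1$. Each regular $\theta$ starts at most $2B$ windows. The mean number of balanced windows with regular ends is therefore at most

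$$
JC^LA^{-(L-1)/2}.
$$

Since $L\le2(L-1)$, we can fix $A=A(d)$ so that this is at most $J/10$.

*Total time.* There are $(G-Ab+1)^+$ windows. On average, at most $3J/10$ of them are balanced or have an irregular end. For large $\sigma$, the mean number of unbalanced windows is thus at least $\sigma/(2n)$.

Let $t_i$ be the step of the last event in $I_i$, with $t_0=0$. We always have $t_{i+Ab}-t_i\ge S-1$, and for an unbalanced window this difference is at least $S+b$. The differences sum to at most $AbT^*(\sigma)$. Consequently,

$$
\lim_{\sigma\to\infty}\frac{\langle T^*(\sigma)\rangle}\sigma\ge\frac{S-1+(b+1)/2}{Abn}\ge N\Big(1+\frac1{4Ab}\Big).
$$

This proves Eq. (22). ∎

## APPENDIX C: SCHEDULES IN TIME-STAMP ORDER

*Proof of Theorem 3(a).* Take two blocks with a common face, and put $r=b^{1/3}\le N$. Rescale virtual time so that each block has unit event rate. In an interval of length $r^2$, a *link* from one block to the other is an event on the common face followed, within time $r$, by an event at the facing site.

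The interval contains $\lfloor r\rfloor$ slots of length $r$, and there are $N/n$ facing pairs. Each slot and pair independently supplies a link in a given direction with probability at least $cr^2/N^2$. Since $r^3=nN$, such a link exists with probability at least $c$.

By Doob's inequality, for a large constant $C_0$ the probability remains bounded below if we also require both block counting processes to stay within $C_0r$ of their means throughout the interval.

Now take three consecutive intervals. Require the preceding event in the first, with a link from block 1 to block 2, and in the third, with a link back. In the second, require block 2 to have at least $(8C_0+3)r$ more events than block 1. By independence and the central limit theorem, all three requirements hold with probability bounded below.

Follow the events of block 1, but make the detour through block 2 whenever these requirements hold. A detour loses at most $(4C_0+1)r$ events in each outer interval, so its net gain is at least $r$. The resulting events must be executed one after another. The law of large numbers gives $1/u\ge1+c/r$. ∎

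*Proof of Theorem 3(b).* Let $H_k(\sigma)$ be the number of steps after which the $k$th PE has completed its events up to $\sigma$. For $\ell=0$, an event replaces $H_k$ by one plus the maximum of $H_k$ and the $H_j$ of the blocks facing its site. Each face holds a fraction $1/n$ of the sites. Bounding a maximum of exponentials by their sum, we obtain for $a>0$

$$
\frac d{d\sigma}\sum_k\langle e^{aH_k}\rangle\le N\big[e^a(1+2d/n)-1\big]\sum_k\langle e^{aH_k}\rangle .
$$

Taking $a=n^{-1/2}$ and applying the Borel–Cantelli lemma gives $1/u\le1+Cn^{-1/2}$.

For the opposite bound, retain only two PEs and the constraints across one common face. This can only shorten their completion times, and it leaves the two-PE problem solved in Ref. [6]. We include the calculation, with $p=1/n$.

At an event of the first PE, the difference $H=H_1-H_2$ becomes $H+1$ with probability $1-p$, and $H^++1$ with probability $p$. The second PE acts symmetrically. Substitution in the balance equations verifies the stationary law

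$$
\pi_0=(1-p)\pi_1,\qquad \pi_{\pm j}=\pi_1(1+\sqrt p)^{1-j}\quad(j\ge1).
$$

The mean increase of $H_1$ per event is $1+p\langle H^+\rangle=2/(2-\sqrt p)$. Hence $u\le1-1/(2\sqrt n)$.

Finally, let $\ell$ be arbitrary. Follow the events of one of these two PEs, and switch to the other at its next event on the common face. This sequence collects events at rate $N$ and, in addition, switches at rate $N/n$. Each switch costs at least $\ell+1$ steps, so $1/u\ge1+(\ell+1)/n$. ∎
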